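# On the limits of pairwise stability analysis in combinatorial multicriteria optimization with monotone criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study multicriteria combinatorial problems whose feasible solutions have a common size $k$ and whose partial criteria are continuous, symmetric, nondecreasing functions of the weights. For every such function we prove a dichotomy. Either stability of the Pareto set is always decided by comparing solutions in pairs, or deciding it is coNP-hard, even when the feasible solutions are listed (the number of criteria is part of the input). For $k\ge3$ we also find all such functions for which the pairwise min–max bound equals the Chebyshev stability radius, whichever weights are declared uncertain. Up to monotone changes of scale, they are the sum, the bottleneck, and one hybrid of the two.

**Keywords:** multiple criteria, combinatorial optimization, Pareto set, stability conditions, stability radius, complexity dichotomy

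## 1. Introduction

A multicriteria problem is stable if small errors in its data create no new efficient solutions. Its stability radius measures how large the errors may be. The usual way to study both notions is pairwise. One takes a dominated solution and a single competitor, and finds how far the weights must move before the competitor stops dominating. This always gives a sufficient condition for stability and a lower bound on the radius. The difficulty lies in the converse, because one perturbation must dispose of all competitors at once.

The converse has mostly been studied one criterion at a time. For the radius with linear criteria, see Emelichev et al. (2002) and Emelichev and Podkopaev (2010). For bottleneck criteria, Emelichev and Krichko (2004) gave a formula for the radius, and Emelichev and Kuzmin (2008) expressed stability through binary relations. For minimin criteria, the condition of Emelichev et al. (2012) is no longer pairwise. Kuzmin (2015) proved that stability radii are intractable for the max-cut problem, where optimization itself is hard.

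Kuzmin, Nikulin and Mäkelä (2017) asked which properties of the partial criteria make a general stability theory possible. They obtained a pairwise condition that is necessary under one regularity assumption and sufficient under another. This leaves open how far pairwise analysis extends, and whether another efficient test can replace it where it fails.

We answer these questions for continuous, symmetric, nondecreasing criteria on solutions of a common size $k$. Theorem 1 identifies the exact regularity property needed for stability, and shows that any failure of it makes stability coNP-hard. Theorems 2 and 3 form the main result. For $k\ge3$, they list all criteria for which the pairwise bound on the radius is exact for every set of uncertain weights. No smoothness, convexity or strict monotonicity is assumed. Theorems 4 and 5 classify the complexity of stability and of the radius for a class that contains all ordered weighted averages.

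## 2. Basic definitions and notations

Let $\mathbb N_m=\{1,\dots,m\}$, and let $\mathcal X$ be a nonempty family of $k$-element subsets of $\mathbb N_m$. Spanning trees, assignments and tours give such families.

**Definition 1** *A* criterion type *is a nonconstant continuous function $F:\mathbb R^k\to\mathbb R$ that is symmetric and nondecreasing in each variable.*

Given a matrix $A=[a_{ij}]\in\mathbb R^{n\times m}$ and types $F_1,\dots,F_n$, we minimize on $\mathcal X$ the partial criteria
$$f_i(x,A)=F_i\big((a_{ij})_{j\in x}\big),\qquad i\in\mathbb N_n .$$
If every $F_i$ equals $F$, we speak of an *$F$-problem*. In complexity statements, $F$ and $k$ are fixed, $n$ and $m$ vary, and $\mathcal X$ is given as a list.

A solution $y$ *dominates* $x$ at $A$ if $f_i(y,A)\le f_i(x,A)$ for all $i$, with at least one strict inequality. The Pareto set $P(A)$ consists of the undominated, or *efficient*, solutions. We say that $x$ *beats* $y$ in row $i$ if $f_i(x,A)<f_i(y,A)$. Thus $y$ fails to dominate $x$ exactly when $x$ beats it in some row or ties with it in all rows.

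Let $U\subseteq\mathbb N_n\times\mathbb N_m$ be the set of *uncertain entries* (cf. Libura and Nikulin, 2006). A perturbed matrix $B$ must agree with $A$ outside $U$. The case $U=\mathbb N_n\times\mathbb N_m$ is called *full uncertainty*. With $\|\cdot\|$ the Chebyshev norm, the *stability radius* is
$$\rho=\inf\{\|B-A\|:\ P(B)\not\subseteq P(A)\},$$
and the problem is *stable* if $\rho>0$. The *pairwise bound* is
$$\rho_*=\min_{x\notin P(A)}\ \max_{y\in\mathcal X}\ d(x,y),$$
where
$$d(x,y)=\inf\{\|B-A\|:\ y\text{ does not dominate }x\text{ at }B\}.$$
Empty minima and infima equal $+\infty$. Clearly $\rho_*\le\rho$. The inequality $\rho_*>0$ says that every dominated solution has one competitor that dominates it throughout a neighbourhood of $A$.

We write $\mathbf 1$ for a vector of ones, $q_S$ for the restriction of $q$ to the coordinates in $S$, and $a_{(1)}\ge\dots\ge a_{(k)}$ for the ordered entries of $a$. Inequalities between vectors are componentwise.

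## 3. Stability conditions

In this section the uncertainty is full.

Let $a\in\mathbb R^k$ be the weights of a solution in one row. A *rival* is a pair $(S,v)$ with $S\subsetneq\mathbb N_k$ and $v\in\mathbb R^{k-|S|}$. It represents a competitor that shares the elements in $S$ and has weights $v$ on its other elements. The *price* $\pi(a,\mathcal R)$ of a finite family $\mathcal R$ of rivals is the infimum of those $\varepsilon>0$ for which some $q\in\mathbb R^k$ satisfies
$$\|q-a\|\le\varepsilon,\qquad F(q)<F(q_S,v+\varepsilon\mathbf 1)\quad\text{for all }(S,v)\in\mathcal R. \tag{1}$$
By monotonicity and continuity, (1) is solvable for a given $\varepsilon>0$ exactly when $\varepsilon>\pi(a,\mathcal R)$.

**Definition 2** *A type $F$ is* δ-regular *if, for all $a$ and $\mathcal R$, we have $\pi(a,\mathcal R)=0$ whenever $\pi(a,\{R\})=0$ for every $R\in\mathcal R$.*

The name continues the α-, β- and γ-regularity of Kuzmin et al. (2017). The property concerns a single function of $k$ variables.

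**Theorem 1** *A problem whose types are all δ-regular is stable if and only if $\rho_*>0$. Moreover, every type $F$ falls under one of the following cases.*

(a) *If $F$ is δ-regular, then for every finite $W\subset\mathbb R$, stability of $F$-problems with weights in $W$ is decidable in polynomial time.*

(b) *If $F$ is not δ-regular, then some stable $F$-problem has $\rho_*=0$, and for some finite $W\subset\mathbb R$, stability of $F$-problems with weights in $W$ is coNP-complete.*

All theorems are proved in the Appendix.

Fixing $W$ removes any question of how $F$ is evaluated. The Pareto set is then computable in polynomial time, so the hardness in (b) comes from stability alone.

## 4. Exactness of the pairwise bound

**Definition 3** *A function $F$ is* additive *or* hybrid *if it has, respectively, the form*
$$F(a)=\psi\Big(\sum_{j}\varphi(a_j)\Big)\qquad\text{or}\qquad F(a)=\psi\Big(\max_{T\ne\emptyset}\ \sum_{j\in T}\varphi(a_j)\Big). \tag{2}$$
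*Here $T$ ranges over sets of coordinates, $\varphi:\mathbb R\to\mathbb R$ is continuous and nondecreasing, and $\psi$ is continuous and strictly increasing on the range of its argument.*

A hybrid with $\varphi<0$ is a bottleneck criterion. For a mixed example, let $\varphi$ and $\psi$ be the identity and read the weights as latenesses. The hybrid is then the total tardiness if some element is late, and the maximum lateness otherwise.

**Theorem 2** *If each partial criterion is additive or hybrid, then $\rho=\rho_*$ for every $U$. This remains true for nonempty solutions of different sizes, and for continuous functions $\varphi$ that are not monotone.*

The proof adapts the extreme scenarios of interval optimization (see Kasperski, 2008). For pure sums and pure bottlenecks, formulas for the radius were already known. Our main theorem says that the list (2) is complete.

**Theorem 3** *Let $F$ be a criterion type with $k\ge3$. If $\rho=\rho_*$ for every $F$-problem and every set $U$ of uncertain entries, then $F$ is additive or hybrid.*

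Most of the proof determines where $F$ can be insensitive to a weight. On the remaining region we apply the additive representation theorem of Debreu (1960).

The case $k=2$ is different, since there every strictly increasing type gives $\rho=\rho_*$. Indeed, two solutions that share an element are compared by their other weights. It is therefore always best for $x$ to lower its own weights and raise the rest.

## 5. Criteria of rank type

In this section the uncertainty is again full. We say that $F$ has *rank set* $K$, where $\emptyset\ne K\subseteq\mathbb N_k$, if
$$F(a)=G\big((a_{(j)})_{j\in K}\big),$$
with $G$ continuous and $G(s)<G(s')$ whenever $s\le s'$ and $s\ne s'$. Every strictly increasing type has rank set $\mathbb N_k$.

**Theorem 4** *A type with rank set $K$ is δ-regular if and only if $K=\mathbb N_r$ for some $r$. A problem with rank sets $\mathbb N_{r_1},\dots,\mathbb N_{r_n}$ is stable if and only if every $x\notin P(A)$ is dominated by some $y$ with the following property: in each row $i$ where $x$ and $y$ tie, all weights on $y\setminus x$ are less than the $r_i$-th largest weight on $y$.*

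**Theorem 5** *Let $k\ge3$, and let $F$ have rank set $\mathbb N_r$.*

(a) *If $r=1$, or if $r=k$ and $F$ is additive, then $\rho=\rho_*$ for all $F$-problems. In every other case, some $F$-problem has $\rho_*<\rho$.*

(b) *If $r\le2$, or if $r=k$ and $F$ is additive, then for a given $\varepsilon$ one can decide whether $P(B)\not\subseteq P(A)$ for some $B$ with $\|B-A\|\le\varepsilon$. This takes polynomially many arithmetic operations, comparisons and evaluations of $F$.*

(c) *In all cases not covered by* (b)*, there is a constant greater than 1 within which it is NP-hard to approximate $\rho$.*

**Corollary 1** *Let $k\ge3$ and $F(a)=\sum_j w_ja_{(j)}$, where $w\ge0$ and $w\neq0$. Then $F$-problems behave as follows.*

| Coefficients | Stability | Radius |
|---|---|---|
| all equal, or only $w_1$ positive | pairwise | equals $\rho_*$ |
| exactly $w_1,w_2$ positive | pairwise | may exceed $\rho_*$; polynomial test |
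| a zero precedes a positive coefficient | coNP-hard | NP-hard to approximate within any factor |
| all other cases | pairwise | NP-hard to approximate within some constant factor |

It only remains to check that an additive $F$ with positive coefficients has them all equal. Take three weights of consecutive ranks, and move one of them from below the other two to between them, and then above them. Additivity keeps the rate of substitution of the other two unchanged. Hence $w_j/w_{j+1}=w_j/w_{j+2}=w_{j+1}/w_{j+2}$, as required.

The third line contains the minimum, the median, and the $j$-th largest weight for every $j\ge2$. In particular, the remark in Kuzmin et al. (2017) that their pairwise theory covers the $j$-th largest weight must be restricted to $j=1$. The last line contains the sum of the three largest weights when $k\ge4$.

## 6. Conclusion

For monotone criteria on solutions of a common size, stability is either pairwise or coNP-hard. For $k\ge3$, the pairwise formula for the radius holds for all sets of uncertain entries precisely for the additive and hybrid criteria.

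Several questions remain. We do not know whether Theorem 3 holds when its hypothesis is assumed only under full uncertainty. Theorems 1, 4 and 5 show that it does for types with a rank set. Our reductions use an unbounded number of criteria, and our classification does not cover nonmonotone criteria such as the range.

## 7. Appendix

A formula in conjunctive normal form is *monotone* if each clause is nonempty and has only positive or only negative literals. Satisfiability of such formulas is NP-complete (Garey and Johnson, 1979).

**Lemma 1** *Let $\lambda\ge0$, let $\pi(a,\mathcal R)>\lambda$, and let $\pi(a,\{R\})\le\lambda$ for all $R\in\mathcal R$. Then there are $\mu>\lambda$ and a finite set $W$ with the following property. From a monotone formula $\Phi$ one can construct in polynomial time an $F$-problem, with full uncertainty and weights in $W$, such that $\rho_*\le\lambda$ and*
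$$\rho\le\lambda\ \text{ if $\Phi$ is satisfiable},\qquad \rho\ge\mu\ \text{ otherwise}.$$

PROOF. Pass to a minimal subfamily $\mathcal R=\{R_1,\dots,R_s\}$ with price greater than $\lambda$. Then $s\ge2$. Write $R_l=(S_l,v_l)$, and fix $\mu$ with $\lambda<\mu<\pi(a,\mathcal R)$.

There are vectors $b,b'$, differing in only one coordinate, such that
$$F(b'+2\mu\mathbf 1)<F(b-2\mu\mathbf 1). \tag{3}$$
Otherwise $F(p)\le F(p'+4\mu\mathbf 1)$ whenever $p$ and $p'$ differ in at most one coordinate. Applying this $k$ times gives $F(p)\le F(p'+4k\mu\mathbf 1)$ for all $p,p'$, so $F$ is constant. By symmetry, the coordinate in (3) can be prescribed. Since $F$ is nonconstant on the diagonal, there is also a number $c$ with $F((c+\varepsilon)\mathbf 1)>F(c\mathbf 1)$ for all $\varepsilon>0$.

*Solutions.* Put $x=\mathbb N_k$ and $S_0=\emptyset$. A solution of *kind* $l$ consists of $S_l$ and a new private copy of each $j\in x\setminus S_l$. Besides $x$, we take:

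- a solution $y_C$ for every clause $C$, of kind 1 if $C$ is positive and of kind 2 otherwise;
- a solution $y_{il}$ of kind $l$ for every variable $i$ and every $l$ with $3\le l\le s$;
- one solution $y_0$ of kind 0.

A solution is *muted* in a row if each of its private elements weighs $2\mu$ less than the element of $x$ that it copies. In that row, $x$ cannot beat it when $\|B-A\|\le\mu$.

*Rows.* There are three groups of rows. In each row, all solutions not mentioned are muted.

1. In the row of a variable $i$, the solution $x$ has weights $a$. The solutions $y_{il}$, and the solutions $y_C$ with $i$ occurring in $C$, have the private weights $v_l$ of their kind.
2. Each $y\ne x$ has its own row, in which $x$ has weights $b$ and $y$ has weights $b'$. The differing coordinate is chosen in $x\setminus y$.
3. In the last row, all weights of $x$ and $y_0$ equal $c$.

By (3), each $y\ne x$ is the unique minimizer of its own row. It also stays strictly better than $x$ there when $\|B-A\|\le\mu$. Since $y_0$ dominates $x$, we have $P(A)=\mathcal X\setminus\{x\}$. Each single $y\neq x$ can be beaten at any distance greater than $\lambda$, so $\rho_*\le\lambda$.

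Suppose that $\Phi$ has a satisfying assignment, and let $\varepsilon>\lambda$. Raise all weights outside $x$ by $\varepsilon$. In row $i$, give $x$ weights solving (1) for $\mathcal R\setminus\{R_2\}$ if variable $i$ is true, and for $\mathcal R\setminus\{R_1\}$ if it is false. These exist by minimality. Now $x$ beats every other solution in some row. Hence $\rho\le\lambda$.

Conversely, let $x\in P(B)$ with $\|B-A\|\le\mu$. Then $x$ beats each $y\ne x,y_0$ in a variable row where $y$ is not muted. In particular, in row $i$ it beats all $y_{il}$. As $\mu<\pi(a,\mathcal R)$, it cannot also beat solutions of both kinds 1 and 2 there. Set variable $i$ to true exactly when a solution of kind 1 is beaten in row $i$. This assignment satisfies every clause. □

A *conflict at* $p\in\mathbb R^k$ is a pair of rivals such that each of the two inequalities $F(q)<F(q_{S_l},v_l)$ has a solution $q\ge p$, but they have no common solution $q\ge p$. Given a conflict, choose $\varepsilon>0$ so large that the two solutions lie in $p+[0,2\varepsilon]^k$. At $a=p+\varepsilon\mathbf 1$, the rivals $(S_l,v_l-\varepsilon\mathbf 1)$ have individual prices less than $\varepsilon$ and joint price at least $\varepsilon$. Lemma 1, applied with $\lambda$ slightly below $\varepsilon$, gives the following fact.

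(C) *If $F$ has a conflict, then under full uncertainty some $F$-problem has $\rho_*<\rho$, and approximating $\rho$ within some constant factor greater than 1 is NP-hard.*

PROOF OF THEOREM 1. Relative to a solution $x$, every other solution defines a rival in each row. We claim that instability is equivalent to the following condition.

(∗) For some $x\notin P(A)$, the solutions dominating $x$ at $A$ can be distributed among the rows so that the family in each row has price zero.

If the problem is unstable, some $x\notin P(A)$ is efficient along a sequence $B\to A$. Each dominator of $x$ remains strictly better in some row near $A$, so it must be beaten in another. Along a subsequence these rows are fixed, and monotonicity gives (∗).

Conversely, (∗) gives matrices $B$, arbitrarily close to $A$, at which $x$ beats all its original dominators. Choose $x^*\in P(B)$ with $f_i(x^*,B)\le f_i(x,B)$ for all $i$. If $B$ is close enough to $A$, the same inequalities hold at $A$. But $x^*$ is not an original dominator, so it ties with $x$ in all rows at $A$. Hence $x^*\notin P(A)$, and the claim follows.

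Similarly, a dominator $y$ of $x$ has $d(x,y)=0$ exactly when it has price zero in some row. For δ-regular types, (∗) is therefore equivalent to $\rho_*=0$.

For fixed $F$ and $W$ there are only finitely many pairs $(a,\mathcal R)$, so a fixed table records which have price zero. This proves (a). It also shows that the distribution in (∗) is a polynomially checkable certificate of instability. The rest of (b) is Lemma 1 with $\lambda=0$. □

PROOF OF THEOREM 2. Fix $x$ and $\varepsilon>0$. In each row we find one perturbation of size at most $\varepsilon$ that maximizes $\operatorname{sgn}(f_i(y,B)-f_i(x,B))$ for all $y$ simultaneously. If $\varepsilon>\max_y d(x,y)$, then no $y$ dominates $x$ at the resulting matrix. This proves $\rho\le\rho_*$.

The function $\psi$ does not affect the signs. The numbers $s_j=\varphi(b_{ij})$ range independently over compact intervals $[l_j,h_j]$, possibly degenerate. For an additive criterion, take $s_j=l_j$ on $x$ and $s_j=h_j$ elsewhere.

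For a hybrid criterion, the value of $y$ before applying $\psi$ is
$$H(y,s)=\sum_{j\in y}s_j^++\min\{0,\max_{j\in y}s_j\},\qquad s_j^+=\max\{s_j,0\}.$$
Put $M=\max_{j\in x}l_j$. For $j\in x$, let $s_j^*$ be the point of $[l_j,h_j]$ nearest to $\min\{M,0\}$. For $j\notin x$, let $s_j^*=h_j$.

Case 1: $M\ge0$. Then
$$H(y,s)-H(x,s)=\sum_{j\in y\setminus x}s_j^+-\sum_{j\in x\setminus y}s_j^++\min\{0,\max_{j\in y}s_j\},$$
and $s^*$ maximizes each of the three signed terms.

Case 2: $M<0$. Then $H(x,s^*)=M$. If $h_j>M$ for some $j\in y\setminus x$, the sign at $s^*$ is positive. Otherwise $H(y,s)\le H(x,s)$ for all $s$. Equality at some $s$ requires $s_j\ge M$ for some $j\in y$. In that case $s_j^*\ge M$, so equality also holds at $s^*$. □

In Lemmas 2–5 we assume the hypothesis of Theorem 3. For $u\in\mathbb R^{k-1}$, write $F_u(c)=F(u,c)$.

**Lemma 2** *Let $l\in\{1,2\}$, $u,v\in\mathbb R^{k-l}$, $s<b$ and $F(u,b\mathbf 1)=F(v,b\mathbf 1)=t$. Suppose that*
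$$F(u,q)\le F(v,q)\ \Rightarrow\ F(u,q)\ge t\qquad\text{for all }q\in[s,\infty)^l. \tag{4}$$
*Then $F(u,s\mathbf 1)=t$.*

PROOF. Suppose that $F(u,s\mathbf 1)<t$. By (4), $F(v,s\mathbf 1)<t$ as well. Let $e_1\in(s,b]$ be the least number with $F(v,e_1\mathbf 1)=t$. Choose $e\in(s,e_1)$ so close to $e_1$ that $e_1-e<e-s$ and
$$\tau:=F(v,e\mathbf 1)>F(u,s\mathbf 1).$$
Since $\tau<t$, (4) gives $\tau<F(u,e\mathbf 1)$.

Consider a problem with one row and three solutions. The solutions $x$ and $y$ have weights $(u,e\mathbf 1)$ and $(v,e\mathbf 1)$. They share exactly their last $l$ elements, and only these weights are uncertain. The solution $z$ is disjoint from both and has value $\tau$. Then $P(A)=\{y,z\}$.

Moving the uncertain weights to $e_1$ shows that $d(x,y)<e-s$. Moving them to a value slightly above $s$ shows that $d(x,z)<e-s$. But while they are all at least $s$, (4) shows that $x$ is worse than $y$ or worse than $z$. Thus $\rho_*<e-s\le\rho$, a contradiction. □

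**Lemma 3** *Let $u,v\in\mathbb R^{k-1}$.*

(a) *If $F_u>F_v$ on an interval $(s,b)$, where $s\ge-\infty$, and $F_u(b)=F_v(b)$, then $F_u$ is constant on $(s,b]$. The open set $\{F_u>F_v\}$ has no bounded component.*

(b) *Let $c_0<c<e$. If $F_u=F_v$ on $[c_0,c]$ and $F_u(e)<F_v(e)$, then $F_u(c')=F_u(c)$ for some $c'>c$.*

PROOF. The first assertion of (a) follows from Lemma 2 with $l=1$. On a bounded component, $F_u$ would thus be constant and equal to $F_v$ at both ends. This is impossible because $F_v$ is monotone.

Suppose that (b) fails. Take solutions $x,y$ sharing one element, and a solution $z$ disjoint from both. In the first row their weights are $(u,e)$, $(v,e)$ and $(u,c)$. The shared weight $e$ is the only uncertain entry. Choose a second row in which $x$ and $z$ tie and $y$ is strictly better. This is possible because $F$ takes different values at two points that differ in only one coordinate.

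Then $P(A)=\{y,z\}$, $d(x,y)=0$ and $d(x,z)\le e-c$. If the uncertain weight exceeds $c$, then $z$ dominates $x$. If it lies in $[c_0,c]$, then $y$ does. Hence $\rho\ge e-c_0>\rho_*$, a contradiction. □

Call an interval *flat for* $w\in\mathbb R^{k-1}$ if $F_w$ is constant on it. Call it *null* if it is flat for every $w$.

**Lemma 4** *An interval that is flat for $w$ is flat for every $w'\ge w$.*

PROOF. It suffices to raise one entry of $w$. Fix the other entries $h\in\mathbb R^{k-2}$, and put $E(s,s')=F(s,s',h)$. Suppose that $a<b$, $c<c'$ and
$$E(a,c)=E(b,c),\qquad E(a,c')<E(b,c').$$

By Lemma 3(a), each subinterval $[a',b']$ of $[a,b]$ satisfies one of two alternatives:

- $E(a',\cdot)=E(b',\cdot)$ on a left neighbourhood of $c$;
- $E(a',s)<E(b',s)=E(b,c)$ for all $s<c$.

Split $[a,b]$ at a point $\xi$ with $E(a,c')<E(\xi,c')<E(b,c')$. The second alternative cannot hold for both parts, since it would give both $E(\xi,s)=E(b,c)$ and $E(\xi,s)<E(b,c)$. Replace $[a,b]$ by a part satisfying the first.

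Next, move $c$ to the last point before $c'$ at which $E(a,\cdot)$ and $E(b,\cdot)$ agree. By the absence of bounded components, these functions agree on some $[c_0,c]$ with $c_0<c$, and
$$E(a,s)<E(b,s)\quad\text{for all }s>c.$$

Put $t=E(a,c)=E(b,c)$. Lemma 3(b) gives $c_2>c$ with $E(a,c_2)=t$. Choose $a_1\in(a,b)$ with $t<E(a_1,c_2)<E(b,c_2)$. Applied to $E(a_1,\cdot)$ and $E(b,\cdot)$, Lemma 3(b) gives $c_1>c$ with $E(a_1,c_1)=t$.

For $q\ge p=(a,c,h)$, consider the inequalities
$$F(q)<E(a_1,q_2),\qquad F(q)<E(q_1,c_1).$$
The first holds at $(a,c_2,h)$, and the second at $(b,c,h)$. Since $F(q)\ge E(q_1,q_2)$, the second implies $q_2<c_1$. A common solution would therefore satisfy $t\le F(q)<E(a_1,c_1)=t$. So we have a conflict, and (C) contradicts the hypothesis. □

**Lemma 5** *Let $a<b$, and let $[a,b]$ be flat for $w$. It remains flat when any entry of $w$ is replaced by $b$. If it is not null, then $(-\infty,b]$ is flat for $b\mathbf 1$.*

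PROOF. We first show that
$$[a,b]\text{ flat for }(c',h)\text{ but not for }(c,h)\ \Rightarrow\ (-\infty,b]\text{ flat for }(b,h). \tag{5}$$
Define $E$ as above. By Lemma 4 and continuity, there is a least $e$ with $E(a,e)=E(b,e)$. Call this common value $t$. Lemma 3(a) gives $E(b,s)=t$ for all $s\le e$.

In particular, $E(a,c)<E(a,e)$ and $E(b,c)=E(b,e)$. By Lemma 4 and symmetry, $E(\cdot,c)<E(\cdot,e)$ on $(-\infty,a]$. Apply Lemma 3(a) at the first point where these two functions meet, which lies in $(a,b]$. It gives $E(s,e)=t$ for all $s\le b$.

Thus $E(s,b)=E(s,e)$ for all $s\le\min\{b,e\}$. By Lemma 4, this equality holds for every $s$. Hence $E(s,b)=t$ for all $s\le b$, which proves (5).

The first assertion follows, because the premise of (5) with $c=b$ contradicts its conclusion. In particular, $[a,b]$ is flat for $b\mathbf 1$.

If $[a,b]$ is not null, then by Lemma 4 it fails to be flat for some $w^0\le b\mathbf 1$. Pass from $b\mathbf 1$ to $w^0$ one entry at a time, and apply (5) at the step where flatness is lost. We find that $(-\infty,b]$ is flat for some $(b,h)\le b\mathbf 1$. Lemma 4 completes the proof. □

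We use the following case of Debreu's theorem (Debreu, 1960; Wakker, 1989, Theorem III.4.1).

(D) *Let $k\ge3$, let $J$ be a nondegenerate interval, and let $V:J^k\to\mathbb R$ be continuous and strictly increasing in each variable. Suppose that the comparison by $V$ of two points with a common coordinate never depends on the value of that coordinate. Then there are continuous functions $\varphi_j$ such that $\sum_j\varphi_j(a_j)$ orders $J^k$ in the same way as $V$.*

If $V$ is symmetric, every cyclic shift of the $\varphi_j$ represents the same order. Adding these representations gives $V(a)=\psi(\sum_j\varphi(a_j))$, where $\varphi=\sum_j\varphi_j$ is strictly increasing. The function $\psi$ is a strictly increasing bijection between intervals, so it is continuous.

PROOF OF THEOREM 3. Put $g(b)=F(b\mathbf 1)$ and
$$Z=\{b\in\mathbb R:\ (-\infty,b]\text{ is flat for }b\mathbf 1\}.$$
The set $Z$ is closed. By the first assertion of Lemma 5, $b\in Z$ and $b'<b$ imply $b'\in Z$. Hence $Z$ is empty, the whole line, or a ray $(-\infty,\alpha]$.

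*Step 1: $F(a)=g(\max_j a_j)$ whenever $\max_j a_j\in Z$.*

By monotonicity, it suffices to prove $F(b,s,\dots,s)=g(b)$ for $b\in Z$ and $s<b$. Suppose that this fails, and put $t=g(b)$. Let $r$ be the least number such that $F$ equals $t$ on the vector with $r$ entries $b$ and $k-r$ entries $s$. Then $r\ge2$, and $r\le k-1$ because $b\in Z$.

Let $h\in\mathbb R^{k-3}$ have $r-2$ entries $b$ and all other entries $s$. Then
$$F(b,s,s,h)<t=F(b,b,s,h)=F(b,b,b,h). \tag{6}$$
We verify (4) for $l=2$, $u=(b,h)$ and $v=(s,h)$. Let $q_1,q_2\ge s$ and $F(u,q)\le F(v,q)$. Then $[s,b]$ is flat for $(q_1,q_2,h)$, and hence for $(b,q_2,h)$ by Lemma 5. Consequently,
$$F(u,q)\ge F(b,s,q_2,h)=F(b,b,q_2,h)\ge t.$$
Lemma 2 now gives $F(b,s,s,h)=t$, contrary to (6).

If $Z=\mathbb R$, Step 1 shows that $F$ is hybrid, with $\varphi=-\exp(-g)$ and $\psi(\tau)=-\ln(-\tau)$. Otherwise, put $I=\mathbb R$ if $Z=\emptyset$, and $I=[\alpha,\infty)$ if $Z=(-\infty,\alpha]$.

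*Step 2: $F$ is additive on $I^k$.*

By Lemma 5, every subinterval of $I$ that is flat for some $w$ is null. We collapse these intervals. Take a dense sequence $w^1,w^2,\dots$ in $\mathbb R^{k-1}$, and put
$$\chi(s)=\sum_{l\ge1}2^{-l}\arctan F(s,w^l).$$
This function is continuous and nondecreasing, and it is constant exactly on the null intervals. Thus $F(a)=V(\chi(a_1),\dots,\chi(a_k))$ on $I^k$, where $V$ is symmetric and strictly increasing on $J^k$, with $J=\chi(I)$. The function $V$ is continuous, because each compact box in $J^k$ is the image of a compact box in $I^k$.

If $J$ is a point, take $\varphi=0$ on $I$. Otherwise we check the hypothesis of (D). Let $u,v\in J^{k-1}$, and let $c<c'$ lie in $J$. We claim that
$$V(u,c)>V(v,c)\ \Rightarrow\ V(u,c')>V(v,c'). \tag{7}$$
If not, lift all the arguments to $I$, keeping their names. Let $b$ be the first point after $c$ at which $F_u=F_v$. By Lemma 3(a), the interval $[c,b]$ is flat for $u$, so it is null. Then $F_u(c)=F_v(c)$, a contradiction.

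Now suppose that $V(u,c)=V(v,c)$ and $u\ne v$. By strict monotonicity, neither $u$ nor $v$ is a greatest element of $J^{k-1}$. Raise an entry of $u$ slightly, apply (7), and pass to the limit. This gives $V(u,c')\ge V(v,c')$, and exchanging $u$ and $v$ gives equality.

So the sign of $V(u,c)-V(v,c)$ does not depend on $c$. Applying (D) and composing with $\chi$ gives $F(a)=\psi(\sum_j\varphi(a_j))$ on $I^k$. If $Z=\emptyset$, the proof is complete.

*Step 3: joining the two regions.*

Let $Z=(-\infty,\alpha]$. By Step 1, this ray is flat for $(\alpha,s,\dots,s)$ whenever $s\le\alpha$. By Lemma 4, it is flat for every $w$ that has an entry at least $\alpha$. So if $\max_j a_j\ge\alpha$, the entries of $a$ below $\alpha$ can be raised to $\alpha$ without changing $F(a)$.

Normalize the representation from Step 2 so that $\varphi(\alpha)=0$. Then $\psi(0)=g(\alpha)$. Extend the two functions by
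$$\varphi(s)=g(s)-g(\alpha)\quad(s<\alpha),\qquad \psi(\tau)=g(\alpha)+\tau\quad(\tau<0).$$
If $\max_j a_j\le\alpha$, the maximum over $T$ in (2) equals $\varphi(\max_j a_j)$. Otherwise it equals $\sum_j\varphi(\max\{a_j,\alpha\})$. In both cases $\psi$ maps it to $F(a)$. Thus $F$ is hybrid. □

PROOF OF THEOREM 4. Let $K=\mathbb N_r$, and fix $a$. A rival with $F(a_S,v)<F(a)$ has positive price. A rival with $F(a_S,v)>F(a)$ satisfies (1) at $q=a$.

In the case of equality, let $t$ be the $r$-th largest entry of $(a_S,v)$. If some entry of $v$ is at least $t$, then $q=a$ satisfies (1) for every $\varepsilon>0$. Otherwise, for small $\varepsilon$, the $r$ largest entries of $(q_S,v+\varepsilon\mathbf 1)$ all belong to $q_S$. The value of this vector is then at most $F(q)$, so the price is positive.

Thus $q=a$ serves for all rivals of price zero, and $F$ is δ-regular. The stated stability condition is this description of the prices combined with Theorem 1.

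If $K$ is not an initial segment, choose $j\notin K$ with $j+1\in K$. Let $a_1=a_2=0$, let $j-1$ further entries of $a$ equal $3$, and let the rest equal $-3$. Take the two rivals that replace the first or the second element, respectively, by a private element of weight $1$. For $\varepsilon\le1/2$, (1) requires $q_1<q_2$ for the first rival and $q_2<q_1$ for the second. Each has price zero, and the pair has positive price. □

PROOF OF THEOREM 5. If $r=1$, or if $r=k$ and $F$ is additive, Theorem 2 gives the formula. Its proof also gives the test in (b), since only one matrix must be examined for each $x$. That matrix raises all weights outside $x$. On $x$, the additive case uses the lower endpoints, and the case $r=1$ uses the admissible values nearest to the largest lower endpoint. Two cases remain.

Case 1: $3\le r<k$, or $r=k$ and $F$ is not additive. We find $p$, a point $q\ge p$ and a rival $(S,v)$ with
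$$F(p)>F(p_S,v),\qquad F(q)<F(q_S,v), \tag{8}$$
such that any increase of a coordinate of $p$ in $S$ increases $F$.

If $r=k$, then by (D) there are $u,v,c,c'$ with $F(u,c)\ge F(v,c)$ and $F(u,c')<F(v,c')$. Lower $v$ slightly to make both inequalities strict. Exchanging $u$ with $v$ and $c$ with $c'$ if necessary, assume that $c<c'$. Take $p=(u,c)$, $q=(u,c')$ and $S=\{k\}$.

If $3\le r<k$, let $p$ consist of $r-2$ entries $2$, then $1,0,0$, and then entries $-1$. Let $S$ index the two zeros, and obtain $q$ by raising both to $1$. Let $v$ consist of $r-2$ entries slightly greater than $2$ and $k-r$ entries $-1$. Comparing the $r$ largest entries gives (8) and the required property of $S$.

For small $\eta>0$, the rivals $(S,v)$ and $(\emptyset,p+\eta\mathbf 1)$ form a conflict at $p$. Their inequalities hold at $q$ and at $p$, respectively. Common solutions $q^\eta\ge p$ with $\eta\to0$ would satisfy $F(q^\eta)\to F(p)$, and hence $q^\eta_S\to p_S$. This would give $F(p)\le F(p_S,v)$, contrary to (8). Now (C) proves (a) and (c) in this case.

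Case 2: $r=2$. Extend $G$ symmetrically to $\mathbb R^2$. Then $F$ is the maximum of $G$ over pairs of entries.

*Failure of the formula.* Take $x=\{1,2,3\}$, $y=\{4,2,3\}$ and $z=\{1,5,6\}$, each padded with the same $k-3$ further elements. Choose $c\in(-1,0)$ with $G(0,0)<G(2,c)$. In the first row, elements $1,2,3,5$ have weights $2,0,0,c$. In the second row, elements $1,2,3$ have weights $0,10,10$. All other weights are $-10$.

Then $P(A)=\{y,z\}$. Setting the first three weights of the first row to $1$ gives $d(x,y)\le1$. Raising $c$ by $1$ gives $d(x,z)\le1$.

Let $\|B-A\|=\varepsilon<1-c/2$. Then $x$ cannot beat $y$, so it can be efficient only if they tie in both rows. This requires
$$b_{12},\,b_{13}\ \ge\ b_{11}\ \ge\ 2-\varepsilon\ >\ c+\varepsilon\ \ge\ b_{15},$$
and then $z$ dominates $x$. Hence $\rho\ge1-c/2>\rho_*$.

*The polynomial test.* Fix $x\notin P(A)$ and a row. By monotonicity, we may raise all weights outside $x$ by $\varepsilon$. Let the weights $q_j$ on $x$ range over $[l_j,h_j]$, numbered so that $l_1\ge\dots\ge l_k$. Define
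$$q'_1=l_1,\qquad q'_j=\min\{h_j,l_2\}\ \ (j\ge2),\qquad q''_j=\min\{h_j,l_1\}\ \ (j\ge1).$$
For a pair $T$ of elements, let $\sigma_T(q)$ be the sign of its $G$-value minus $F(q)$. The sign of the value of $y$ minus the value of $x$ is $\max_{T\subseteq y}\sigma_T(q)$.

First, $\sigma_T(q)\le\sigma_T(q')$ whenever $T\not\subseteq x$. Since $q'$ minimizes $F$, this is clear if $T$ misses $x$, or meets it in an element $j$ with $q'_j=h_j$. Otherwise, let $T$ consist of $j\in x$ and an outside element of weight $v$. If $j=1$, then $F(q)\ge G(q_1,l_2)$ gives
$$\sigma_T(q)\le\operatorname{sgn}(v-l_2)=\sigma_T(q').$$
If $j\ge2$, then $F(q)\ge G(q_j,l_1)$ gives
$$\sigma_T(q)\le\operatorname{sgn}(v-l_1)=\sigma_T(q').$$
Pairs inside $x$ never have positive sign. Hence $q'$ beats every solution that any $q$ beats.

Second, for each $q$, one of $q',q''$ has all signs at least those of $q$.

- Let $q_{(2)}<l_1$. A pair inside $x$ with sign zero is $\{1,j\}$ with $q_j\ge l_2$. It also has sign zero at $q'$, so $q'$ serves.
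- Let $q_{(2)}\ge l_1$. Then $F(q'')=G(l_1,l_1)\le F(q)$. A pair inside $x$ with sign zero has both weights at least $l_1$, so it has sign zero at $q''$. If $T$ meets $x$ only in $j$ and $q''_j=l_1$, then $F(q)\ge G(q_j,l_1)$ gives $\sigma_T(q)\le\operatorname{sgn}(v-l_1)=\sigma_T(q'')$. Every other $T\not\subseteq x$ has its largest possible weights at $q''$. So $q''$ serves.

It therefore suffices to choose $q'$ or $q''$ in each row. Start with $q'$ everywhere. While some $y$ dominates $x$, select a row where $y$ is strictly better. If that row already uses $q''$, reject $x$. Otherwise switch it to $q''$.

By induction, every choice that makes $x$ efficient uses $q''$ in all switched rows. Indeed, such a choice beats no solution that the current choice fails to beat. It must therefore tie with $y$ in every row, and so it differs from the current choice in the selected row. This also justifies rejection. After at most $n$ switches, the procedure either makes $x$ efficient or correctly rejects it. Running it for all $x\notin P(A)$ proves (b). □
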